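\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf No Altruistic Perversity on Average: Long-Run Equilibria of Potential Games with Exchangeable Linear Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population that contains altruists can settle at lower welfare than a population with none. Known guarantees against this altruistic perversity need special structure, such as two strategies or a particular network. We show that a guarantee holds much more widely on average. We consider potential population games whose welfare is the potential plus a linear externality, a class that contains every symmetric $2\times2$ game and every potential matrix game. Permuting the externalities among the strategies leaves selfish incentives unchanged. We prove that the welfare effect of altruists, averaged over these permutations, is nonnegative. This holds for any number of strategies, any mixture of types between selfish and fully altruistic, and any curvature of welfare. The comparison is between potential-maximizing equilibria, with ties (generically absent) broken suitably. If welfare is strictly concave and each agent is selfish or fully altruistic, average welfare is nondecreasing in the altruistic share. If welfare is strongly concave, the harm under a random permutation obeys a tail bound that does not depend on the number of strategies. The main inequality is sharp: a strictly concave $n$-strategy game can be perverse for a fraction $1-2/n$ of the permutations, with losses that nearly cancel the gains when $n$ is large.
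\end{abstract}

\section{INTRODUCTION}

Road networks, shared infrastructure and biological populations consist of many agents whose choices affect one another. Agents who ignore these effects can reach poor equilibria~\cite{rough}. Agents who take them into account, called \textit{altruists}, are an obvious remedy, and in some models they improve the worst-case guarantees~\cite{chen}. But when only part of a population is altruistic, the rest responds to what the altruists do. The response can leave society worse off than if nobody had been altruistic~\cite{brown,marden}.

Most work on this \textit{altruistic perversity} looks for structures in which it cannot occur. In routing games, guarantees have been given for parallel networks~\cite{marden}, for serially linearly independent networks with affine latencies~\cite{sekar}, and for series-parallel networks in which everyone can use every route~\cite{hillbrown}. Yi and Wei~\cite{yiwei} give sufficient conditions for improvement and for deterioration on a fixed network. A related characterization for diverse user preferences appears in~\cite{cole}.

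Hill, Brown and Paarporn~\cite{hbp} moved the question from networks to population games, and asked which kinds of interaction allow altruists to do harm. For two strategies, they showed that strictly concave welfare excludes perversity and that a Prisoner's Dilemma with convex welfare can have a perverse equilibrium. They left open games with $n$ strategies, populations with $m$ levels of altruism, and the outcomes that are stable under evolutionary dynamics. Behind these questions is a more basic one. Outside the few safe structures, is there any reason to expect altruists to help?

This paper gives such a reason. In a potential matrix game, the payoffs split into a common-interest game and a list of externalities, one for each strategy. Selfish choices depend only on the first part. We fix that part arbitrarily and average over all ways of assigning the externalities to the strategies. This is the position of an observer who knows everything about selfish incentives and has a symmetric prior about the externalities.

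Our main result (Theorem~\ref{thm:main}) says that the average effect of altruists on welfare is never negative. It covers all potential games with linear externalities, with $n$ strategies and $m$ types, and it does not assume concavity. It concerns the equilibria that maximize the potential, with ties broken suitably. These are the equilibria selected in the long run by noisy best responses, and they are the only equilibria when welfare is concave. For two strategies no averaging is needed, which recovers the theorem of~\cite{hbp}.

For strictly concave games with selfish and fully altruistic agents, Theorem~\ref{thm:mono} shows that additional altruists never lower average welfare. For strongly concave games, and for games with strong congestion, Theorem~\ref{thm:tail} bounds the harm under most individual assignments. A case study shows that the averaging cannot be dropped. Our results complement the network guarantees above, which hold instance by instance but only on special networks.

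Several tools come from earlier work. Potentials for mixed populations are used in~\cite{sekar}, and the sorted potential below has the form of Yaari's dual utility~\cite{yaari}. Our key inequality is related to the fact that following the leader has nonnegative regret~\cite{gofer,guzman}. The martingale is a variant of the one for sampling without replacement~\cite{serfling}. We prove the versions that we need.

\section{Model}\label{sec:model}

\subsection{Population Games with Heterogeneous Types}

A unit mass of agents chooses among strategies $1,\dots,n$, where $n\ge2$. A \textit{utilization level} is a probability vector $u\in\mathbb{R}^n$. For a vector $z$ and a set $M$ of strategies, we write $z(M)\coloneqq\sum_{i\in M}z_i$. The norm $\|\cdot\|$ is Euclidean. Strategy $i$ pays $f_i(u)$, and \textit{social welfare} is $W(u)\coloneqq u^\top f(u)$.

\begin{definition}\label{def:game}
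The game is a \textit{potential game with linear externalities} if there are a continuously differentiable function $U$, a number $\lambda>0$ and a vector $c\in\mathbb{R}^n$ such that, at every utilization level, $\lambda f(u)-\nabla U(u)$ is a multiple of $\one$ and
\begin{equation}\label{eq:W}
W(u)=U(u)+c^\top u .
\end{equation}
We call $c_i$ the \textit{externality} of strategy $i$.
\end{definition}

The main examples are matrix games $f(u)=Au$ that have a potential. These are the games with
\begin{equation}\label{eq:matrix}
A=Q+\one c^\top,\qquad Q=Q^\top
\end{equation}
(see~\cite[Ch.~3]{sandholm}). Here $U(u)=u^\top Qu$ and $\lambda=2$. Every $2\times2$ matrix has this form, with $c_1-c_2=A_{21}-A_{12}$. Definition~\ref{def:game} also covers single-commodity routing games in which each latency is a constant plus a multiple of the $\nu$th power of the flow. There $\lambda=\nu+1$, and $c_i$ is $\nu$ times the free-flow time of path $i$. By~\eqref{eq:W}, $U$ and $W$ always have the same curvature.

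The population has $m$ types, and all types can use all strategies. Type $\tau$ has mass $p_\tau>0$ and \textit{altruism level} $\theta_\tau$, where $1\ge\theta_1\ge\dots\ge\theta_m\ge0$. It ranks strategies by the vector $(1-\theta_\tau)\lambda f+\theta_\tau\nabla W$. Up to a multiple of $\one$, this vector is
\begin{equation}\label{eq:type}
f_\tau(u)\coloneqq\nabla U(u)+\theta_\tau c .
\end{equation}
Levels $0$ and $1$ are the selfish and altruistic agents of~\cite{hbp}. In a matrix game, type $\tau$ puts weight $2-\theta_\tau$ on its own payoff and $\theta_\tau$ on its partner's.

A \textit{population state} $x=(x_1,\dots,x_m)$ consists of vectors $x_\tau\in\mathbb{R}^n_{\ge0}$ of mass $p_\tau$, and has utilization $u=\sum_\tau x_\tau$. It is a \textit{Nash equilibrium} if each type uses only strategies at which $f_\tau(u)$ is largest. These are the first-order conditions for maximizing
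\begin{equation}\label{eq:V}
V(x)\coloneqq U(u)+\sum_\tau\theta_\tau c^\top x_\tau .
\end{equation}

\begin{definition}
A \textit{long-run equilibrium} is the utilization level of a global maximizer of $V$.
\end{definition}

The name comes from logit dynamics with payoffs~\eqref{eq:type}, whose stationary distribution concentrates on potential maximizers when noise is small and the population is large~\cite{blume,sandholm}. Our proofs do not use this fact. The long-run equilibria of an all-selfish population are the maximizers of $U$.

If welfare is strictly concave, all Nash equilibria maximize $V$ and have the same utilization, so no selection is involved. In general, the long-run equilibrium is unique after almost every linear perturbation $\ell^\top u$ of $U$. Indeed, $\max_x[V(x)+\ell^\top u]$ is convex in $\ell$, hence differentiable almost everywhere, and every maximizing utilization is a subgradient.

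\subsection{Performance Metric: Average Gain}

Let $\gamma_1\ge\dots\ge\gamma_n$ be the entries of $c$ in sorted order. For a permutation $\pi$, let $c^\pi$ assign $\gamma_k$ to strategy $\pi(k)$. The \textit{rearrangement} $G^\pi$ of a game $G$ has the same types and the payoffs
\[
f(u)+\big((c^\pi-c)^\top u\big)\one .
\]
It has the same $U$, and its welfare is $W^\pi(u)=U(u)+(c^\pi)^\top u$. In a matrix game, this replaces $c$ by $c^\pi$ in~\eqref{eq:matrix}. In a routing game, it adds an external cost or benefit to the use of each path. The game $G$ is one of its own rearrangements. All rearrangements have the same payoff differences, so selfish best responses cannot distinguish them.

Fix a maximizer $u^0$ of $U$, and let $u^\pi$ be a long-run equilibrium of $G^\pi$. The \textit{gain from altruism} is
\begin{equation}\label{eq:gain}
\Delta(\pi)\coloneqq W^\pi(u^\pi)-W^\pi(u^0).
\end{equation}
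When welfare is positive and strictly concave, the perversity index of~\cite{hbp} for $G^\pi$ equals $1+\Delta(\pi)/W^\pi(u^0)$. We therefore call $\pi$ \textit{perverse} if $\Delta(\pi)<0$. Unless stated otherwise, $\E$ and $\Prob$ refer to a uniformly random $\pi$.

If $G^\pi$ has several long-run equilibria, $u^\pi$ denotes the one constructed in Section~\ref{sec:proof}. Some convention is necessary. For example, if $U$ is constant, selfish agents could all choose the most harmful strategy out of indifference.

\section{The Average Effect of Altruism in Potential Population Games}\label{sec:result}

Altruists move toward strategies with large externalities. This changes the incentives of the other agents, who may move toward very harmful strategies, and in much greater numbers. Since $U$ is arbitrary, nothing limits the size of this response. Nevertheless, it cannot prevail on average.

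\begin{theorem}\label{thm:main}
Let $G$ be a potential game with linear externalities, with any number of strategies and any types with levels in $[0,1]$. The gain~\eqref{eq:gain} at the long-run equilibria, with any ties broken as in Section~\ref{sec:proof}, satisfies
\begin{equation}\label{eq:main}
\E\Delta=\frac1{n!}\sum_\pi\Delta(\pi)\ \ge\ 0 .
\end{equation}
The inequality is strict unless $u^\pi=u^0$ for every $\pi$. If the externalities take at most two values, then $\Delta(\pi)\ge0$ for every $\pi$.
\end{theorem}

Section~\ref{sec:proof} contains the proof. By conditioning on $U$ and the sorted externalities, the expected gain is nonnegative in every random game in which $c$ is integrable and exchangeable given $U$. This includes a fixed $U$ with i.i.d.\ externalities. Thus no common-interest part, concave or not, is perverse on balance. Expected harm requires the externalities to be tied to the roles that the strategies play in the interaction.

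The last sentence of the theorem explains what is special about two strategies: they carry only two externalities. It gives the theorem of~\cite{hbp} for any number of types. It also shows that, apart from ties, a $2\times2$ game with convex welfare is not perverse in the long run.

For the two types studied in~\cite{hbp}, concavity gives more.

\begin{theorem}\label{thm:mono}
In the setting of Theorem~\ref{thm:main}, suppose that welfare is strictly concave, a mass $p$ is fully altruistic, and the rest is selfish. Then $\E\Delta$ is nondecreasing in $p\in[0,1]$.
\end{theorem}

The proof reveals the externalities from largest to smallest. Conditional expected welfare is then a submartingale, and $p$ determines the time at which it is stopped.

An average could conceal large losses, so we next consider individual rearrangements. Let $\Gamma(\pi)\ge0$ be the maximum of $V$ in $G^\pi$ minus its maximum over states with utilization $u^0$. It measures the improvement that the agents themselves perceive in leaving $u^0$.

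\begin{theorem}\label{thm:tail}
In the setting of Theorem~\ref{thm:main}, let $D>0$ satisfy $\gamma_1-\gamma_n\le D$, and let $t>0$.

(a) If $U(u)+\kappa\|u\|^2$ is concave for some $\kappa>0$, then $\Gamma\ge\kappa\|u^\pi-u^0\|^2$ and
\[
\Prob\Big[\Delta<\frac{\Gamma}{2}-\frac{t^2D^2}{\kappa}\Big]\le 9e^{-t/4}.
\]

(b) Suppose instead that, for some $\varepsilon>0$, we have $\partial_iU(u)+D<\max_j\partial_jU(u)$ whenever $u_i>\varepsilon$. Then
\[
\Prob\big[\Delta<\Gamma-3tD\sqrt{\varepsilon}\,\big]\le 6e^{-t}.
\]
\end{theorem}

Neither bound involves $n$. The hypothesis of (b) says that a strategy used by more than a fraction $\varepsilon$ is too congested to be attractive. It does not require concavity. In a large game where masses of order $1/n$ cause congestion of order one, $\kappa$ is of order $n$ or $\varepsilon$ is of order $1/n$. The error terms then vanish.

\begin{corollary}\label{cor:large}
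Fix types with $\theta_1>0$, an atomless distribution on $[0,D]$, and constants $\alpha,\beta,K>0$. For each $n$, take a potential $U$ on $n$ strategies such that $U(u)+\beta n\|u\|^2$ is convex and $\|u^0\|^2\le K/n$. Suppose that $U$ satisfies the hypothesis of Theorem~\ref{thm:tail}(a) with $\kappa=\alpha n$, or that of (b) with $\varepsilon=K/n$. Draw the externalities independently from the given distribution. Then there is $\eta>0$ such that the gain from altruism is at least $\eta$ with probability tending to one as $n\to\infty$.
\end{corollary}

For example, take $Q=H-\alpha nI$ in~\eqref{eq:matrix}, where $\alpha>0$ and $H$ is \textit{any} symmetric matrix with entries in $[-1,1]$. Then $|\partial_iU(u)+2\alpha nu_i|\le2$, and some strategy has mass at most $1/n$. So (b) holds with $K=1+(D+4)/(2\alpha)$, which also gives $\|u^0\|^2\le K/n$. We can take $\beta=\alpha+1$, and the corollary applies whether or not welfare is concave.

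Theorems~\ref{thm:mono} and~\ref{thm:tail} and the corollary are proved in the Appendix.

\section{Case Study: Complementary Alternatives}\label{sec:case}

Let $n\ge3$. Strategy $n$ is a status quo, and the other strategies are alternatives that are each congested but complement one another:
\begin{equation}\label{eq:example}
U(u)=\Big(\sum_{i<n}u_i\Big)^2-n\sum_{i<n}u_i^2 .
\end{equation}
This defines a matrix game with strictly concave welfare. A selfish population stays at the status quo. Let one externality be $1$, another be $-h<0$, and the rest be $0$.

\begin{proposition}\label{prop:case}
In this game, let a mass $0<p\le1/n$ be fully altruistic and the rest selfish. With $\omega\coloneqq p-np^2/2$,
\[
\Delta(\pi)=
\begin{cases}
0, & \text{if } \pi(1)=n,\\
\omega+hnp/2, & \text{if } \pi(n)=n,\\
\omega-hp/2, & \text{otherwise.}
\end{cases}
\]
Consequently, $\E\Delta=\big((n-1)\omega+hp\big)/n$.
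\end{proposition}

The proof is in the Appendix. When the altruists adopt a beneficial alternative, they draw a selfish mass $p/2$ onto every other alternative. For $h\ge2$, a fraction $1-2/n$ of the rearrangements is perverse. So with three strategies, concavity no longer excludes perversity, even for arbitrarily few altruists. A similar effect in routing appears in~\cite{yiwei}.

The losses are repaid by the rare rearrangements in which the status quo is the harmful strategy. As $h\to\infty$, the ratio of total losses to total gains tends to $1-2/n$. Hence~\eqref{eq:main} becomes false if losses are given any fixed weight greater than one.

The same example separates the worst rearrangement from a typical one. Take three strategies with $h=2$ and $p=1/3$. Split each strategy into $k$ copies, apply~\eqref{eq:example} to the three totals, and subtract $k\sum_i(u_i-\bar u_i)^2$, where $\bar u_i$ is the mean over the copies of $i$. The new game has $n=3k$ strategies and satisfies Theorem~\ref{thm:tail}(a) with $\kappa=n/9$ and $D=3$. If copies inherit their externalities from a perverse rearrangement, the gain is $-1/6$ for every $n$. For a random rearrangement, the loss exceeds $81t^2/n$ with probability at most $9e^{-t/4}$.

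Two further examples show the limits of Theorem~\ref{thm:main}.

\textit{Equilibrium selection is needed.} The convex Prisoner's Dilemma of~\cite{hbp} has $U=20-38u_1+18u_1^2$ and $c=(21,0)$. If the altruistic mass is at least $17/36$, there is a Nash equilibrium with $u_1=17/36$ and welfare loss $289/72$. In the other rearrangement everyone defects. So the average over the \textit{worst} Nash equilibria is negative.

\textit{A potential is needed.} In~\eqref{eq:matrix}, $nc_i$ is the $i$th column sum of $A$ minus its $i$th row sum, up to a common constant. This formula assigns equal externalities to all strategies of the non-potential game
\[
A=\begin{bmatrix}-24&0&6\\2&0&-2\\4&0&-3\end{bmatrix},
\]
so rearranging them changes nothing. Welfare is the strictly concave function $2u_1-2u_3-26u_1^2+10u_1u_3-u_3^2$. The selfish equilibrium is $(0,1,0)$, with welfare $0$. At $u=(p,1-3p,2p)$,
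\begin{align*}
Au&=(-12p,\,-2p,\,-2p)^\top,\\
(A+A^\top)u&=(2-34p,\,-2p,\,4p-2)^\top .
\end{align*}
For $0<p\le1/16$, this is an equilibrium with a mass $p$ of altruists on strategy $1$. Its welfare is $-2p-10p^2<0$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has three steps.
\begin{itemize}
\item Agents sort themselves by altruism, which turns $V$ into $U$ plus a sum of terms indexed by nested sets.
\item We add these terms one at a time, and bound the gain by quantities attached to the intermediate maximizers.
\item Each intermediate maximizer depends only on where the largest externalities lie. Averaging over the others shows that these quantities have nonnegative means.
\end{itemize}

Put $N\coloneqq n-1$, $a_k\coloneqq\gamma_k-\gamma_{k+1}\ge0$ and $M_k\coloneqq\{\pi(1),\dots,\pi(k)\}$. For every vector $z$,
\begin{equation}\label{eq:layers}
(c^\pi)^\top z=\gamma_n\one^\top z+\sum_{k=1}^N a_kz(M_k).
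\end{equation}
Line up the agents on $[0,1]$ in decreasing order of altruism, and let $\vartheta(y)\in[0,1]$ be the level at position $y$. Since $\vartheta$ is nonincreasing, $\Theta(y)\coloneqq\int_0^y\vartheta$ is concave, nondecreasing and $1$-Lipschitz. For $0\le k\le N$, define
\[
\Phi_k(u)\coloneqq U(u)+\sum_{j=1}^k a_j\Theta\big(u(M_j)\big).
\]

\begin{lemma}\label{lem:sort}
In $G^\pi$, the maximum of $V$ over states with utilization $u$ is $\Phi_N(u)+\gamma_n\Theta(1)$. Hence the long-run equilibria are the maximizers of $\Phi_N$.
\end{lemma}

Starting from $u^0$, define $u^1,\dots,u^N$ as follows. If $u^{k-1}$ maximizes $\Phi_k$, set $u^k=u^{k-1}$. Otherwise let $u^k$ be the lexicographically smallest maximizer of $\Phi_k$. Set $u^\pi\coloneqq u^N$. Let $\F_k$ be the $\sigma$-field generated by $\pi(1),\dots,\pi(k)$, so that $u^k$ is $\F_k$-measurable. Define
\begin{align*}
\delta_k&\coloneqq\Phi_k(u^k)-\Phi_k(u^{k-1})\ge0,\\
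b_k&\coloneqq(u^{k-1}-u^0)(M_k),\\
B_k&\coloneqq(u^k-u^0)(M_k),\qquad B_0\coloneqq0 .
\end{align*}
If $u^k\ne u^{k-1}$, then $\delta_k>0$. Since $u^{k-1}$ maximizes $\Phi_{k-1}$, this increase must come from the last term of $\Phi_k$. In every case, therefore,
\begin{equation}\label{eq:chain}
u^{k-1}(M_k)\le u^k(M_k)\le u^k(M_{k+1}),
\end{equation}
and in particular $B_k\ge b_k$.

\begin{lemma}\label{lem:path}
For every $\pi$,
\[
\Delta(\pi)\ge\sum_{k=1}^N(\delta_k+a_kb_k).
\]
\end{lemma}

Both lemmas are proved in the Appendix. The second is the main step. The equilibrium $u^N$ depends on all of $\pi$, so $u^N(M_k)$ cannot be averaged directly. The lemma replaces it by $u^{k-1}(M_k)$, where $u^{k-1}$ is fixed before $\pi(k)$ is revealed. It shows that the difference is enough to pay for the entire decrease in $U$.

\textit{Proof of Theorem~\ref{thm:main}:}
Given $\F_{k-1}$, the strategy $\pi(k)$ is uniform among the $n-k+1$ strategies outside $M_{k-1}$. The entries of $u^{k-1}-u^0$ on these strategies sum to $-B_{k-1}$. Since $b_k=B_{k-1}+(u^{k-1}-u^0)_{\pi(k)}$,
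\begin{equation}\label{eq:mart}
\E[b_k\mid\F_{k-1}]=\frac{n-k}{n-k+1}\,B_{k-1}.
\end{equation}
Starting from $B_0=0$, induction gives $\E B_k\ge\E b_k\ge0$ for all $k$. By Lemma~\ref{lem:path},
\[
\E\Delta\ge\sum_{k=1}^N\E\delta_k\ge0 .
\]
If $u^\pi\ne u^0$ for some $\pi$, then some $\delta_k$ is positive for that $\pi$, and so $\E\Delta>0$.

If the externalities take at most two values, at most one $a_k$ is nonzero. For that $k$ we have $u^{k-1}=u^0$, so $b_k=0$. Lemma~\ref{lem:path} then gives $\Delta(\pi)\ge0$ for every $\pi$.\done

\section{CONCLUSIONS}

In a potential game with linear externalities, altruists can lower welfare for most assignments of the externalities. At the long-run equilibria, with ties broken suitably, they cannot lower it on average. Concavity, which separates safe from unsafe Nash equilibria for two strategies, plays no part in this guarantee. Its strict and strong forms give the further conclusions of monotonicity and small typical harm. We do not know whether the average guarantee extends to several populations with separate strategy sets, or which models of nonlinear externalities admit one.

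\section*{APPENDIX}

\subsection*{Proofs of Lemmas~\ref{lem:sort} and~\ref{lem:path}}

\textit{Proof of Lemma~\ref{lem:sort}:}
By~\eqref{eq:layers},
\[
V(x)=U(u)+\gamma_n\Theta(1)+\sum_{k=1}^Na_k\sum_\tau\theta_\tau x_\tau(M_k).
\]
A set of agents of mass $y$ has total altruism at most $\Theta(y)$, so the inner sum is at most $\Theta(u(M_k))$. Filling the strategies $\pi(1),\pi(2),\dots$ with agents in decreasing order of altruism gives equality for all $k$ at once.\done

\textit{Proof of Lemma~\ref{lem:path}:}
Define the chord slope
\[
s(y,y')\coloneqq\int_0^1\vartheta\big((1-r)y+ry'\big)\,dr\in[0,1].
\]
It is nonincreasing in each argument, and $\Theta(y')-\Theta(y)=s(y,y')(y'-y)$. Write $v=u^N$ and
\begin{align*}
s_k&\coloneqq s\big(u^{k-1}(M_k),v(M_k)\big),\\
y_k&\coloneqq a_k(v-u^{k-1})(M_k).
\end{align*}
Both arguments of $s_k$ are nondecreasing in $k$, the first by~\eqref{eq:chain}. Hence $1\ge s_1\ge\dots\ge s_N\ge0$.

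Let $T_k\coloneqq\sum_{j=k}^Ns_jy_j$, with $T_{N+1}=0$. The term $s_jy_j$ is the difference of
\begin{align*}
a_j\Theta(v(M_j))&=\Phi_j(v)-\Phi_{j-1}(v),\\
a_j\Theta(u^{j-1}(M_j))&=\Phi_j(u^j)-\Phi_{j-1}(u^{j-1})-\delta_j .
\end{align*}
Both expressions telescope, and we obtain
\begin{equation}\label{eq:tails}
T_k=\Phi_{k-1}(u^{k-1})-\Phi_{k-1}(v)+\sum_{j=k}^N\delta_j\ \ge0 .
\end{equation}

We claim that $\sum_ky_k\ge T_1$. Let $L$ be the number of positive $s_k$. Suppose first that $L<N$. Then $s_{L+1}=0$, so $\vartheta$ vanishes to the right of $u^L(M_{L+1})$. Thus $\Theta(u^L(M_j))=\Theta(1)$ for all $j>L$, and $u^L$ maximizes every $\Phi_j$ with $j\ge L$. By construction, $u^L=u^{L+1}=\dots=v$, so $y_j=0$ for $j>L$.

If $L=0$, both sides of the claim are therefore zero. If $1\le L\le N$, then $T_{L+1}=0$, and summation by parts gives
\begin{align*}
\sum_{k=1}^Ny_k&=\sum_{k=1}^L\frac{T_k-T_{k+1}}{s_k}\\
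&=\frac{T_1}{s_1}+\sum_{k=2}^L\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big)T_k\ \ge\ T_1 .
\end{align*}
This proves the claim. By~\eqref{eq:layers},
\[
\Delta(\pi)=U(v)-U(u^0)+\sum_ky_k+\sum_ka_kb_k .
\]
By~\eqref{eq:tails}, $T_1=U(u^0)-U(v)+\sum_k\delta_k$, and the lemma follows.\done

\subsection*{Proof of Theorem~\ref{thm:mono}}

For $0\le k\le N$, put
\begin{equation}\label{eq:rho}
\rho_k\coloneqq\sum_{l=k+1}^Na_l\,\frac{n-l}{n-k}\ \ge0 .
\end{equation}
When the altruistic mass is $q$, we have $\Theta(y)=\min\{y,q\}$, and we write $\Phi_k^q$ for $\Phi_k$. These functions are strictly concave, so any local maximizer is the unique global one.

For fixed $u$, let $g_k(u)\coloneqq\E[W^\pi(u)\mid\F_k]$, so that $g_N=W^\pi$. For $l>k$, the conditional mean of $1-u(M_l)$ is $(1-u(M_k))(n-l)/(n-k)$. Hence
\[
g_k(u)=\Phi^1_k(u)+\rho_ku(M_k)+C_k,
\]
where $C_k$ does not depend on $u$. We use the following comparison.

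\smallskip
\noindent$(*)$ \textit{If $y(M_k)\le q$, $z(M_k)\ge y(M_k)$ and $\Phi_k^q(z)\ge\Phi_k^q(y)$ for utilization levels $y$ and $z$, then $g_k(z)\ge g_k(y)$.}
\smallskip

\noindent It holds because $\Phi_k^1(z)\ge\Phi_k^q(z)\ge\Phi_k^q(y)=\Phi_k^1(y)$ and $\rho_k\ge0$.

Fix $p<q$. Let $u^k$ and $v^k$ be the sequences of Section~\ref{sec:proof} for the masses $p$ and $q$, respectively. If $v^{k-1}(M_k)\ge q$, then $v^k=v^{k-1}$. Otherwise $(*)$ applies to $y=v^{k-1}$ and $z=v^k$, by~\eqref{eq:chain}. In both cases,
\begin{equation}\label{eq:step}
g_k(v^k)\ge g_k(v^{k-1}).
\end{equation}
Since $\E[g_k(v^{k-1})\mid\F_{k-1}]=g_{k-1}(v^{k-1})$, the process $g_k(v^k)$ is a submartingale.

Let $\sigma$ be the first $k\in\{1,\dots,N\}$ with $u^k(M_k)\ge p$, or $N$ if there is none. This is a stopping time. The state $u^\sigma$ maximizes all later terms, so $u^N=u^\sigma$. For $k<\sigma$, the functions $\Phi_k^p$ and $\Phi_k^q$ agree near $u^k$, so $v^k=u^k$.

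We claim that $g_\sigma(v^\sigma)\ge g_\sigma(u^\sigma)$. If $u^\sigma=u^{\sigma-1}$, this is~\eqref{eq:step}, so suppose that $u^\sigma\ne u^{\sigma-1}$. Then $u^\sigma(M_\sigma)\le p$. Otherwise the last term of $\Phi^p_\sigma$ would be constant near $u^\sigma$, and $u^\sigma$ would be the maximizer $u^{\sigma-1}$ of $\Phi^p_{\sigma-1}$. Also $v^\sigma(M_\sigma)\ge u^\sigma(M_\sigma)$. Otherwise
\[
\Phi^p_\sigma(v^\sigma)=\Phi^q_\sigma(v^\sigma)\ge\Phi^q_\sigma(u^\sigma)=\Phi^p_\sigma(u^\sigma),
\]
contrary to uniqueness. So $(*)$ applies to $y=u^\sigma$ and $z=v^\sigma$, which proves the claim.

By optional stopping,
\[
\E W^\pi(v^N)\ge\E g_\sigma(v^\sigma)\ge\E g_\sigma(u^\sigma)=\E W^\pi(u^N).
\]
The baseline $\E W^\pi(u^0)$ is the same for $p$ and $q$.\done

\subsection*{Proofs of Theorem~\ref{thm:tail} and Corollary~\ref{cor:large}}

We return to arbitrary types and keep the notation~\eqref{eq:rho}. Define
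\begin{align*}
w_k&\coloneqq a_k+\rho_k, & \xi_k&\coloneqq b_k-\E[b_k\mid\F_{k-1}],\\
Z_k&\coloneqq\textstyle\sum_{j\le k}w_j\xi_j, & \Gamma_k&\coloneqq\Phi_k(u^k)-\Phi_k(u^0).
\end{align*}
Let $Z^*\coloneqq\max_k|Z_k|$ and $R\coloneqq\max_k\|u^k-u^0\|$. By Lemma~\ref{lem:sort}, $\Gamma_N=\Gamma$.

\begin{lemma}\label{lem:noise}
(i) For every $\pi$, we have $\Delta\ge\max_k\Gamma_k-2Z^*$.

(ii) For all $r,t>0$, we have $\Prob[Z^*\ge tDr,\ R\le r]\le2e^{1-t}$.
\end{lemma}

\textit{Proof of Lemma~\ref{lem:noise}:}
(i) Let $I_k\coloneqq\sum_{j\le k}a_jb_j$, with $I_0=0$. Let $l$ be the first index in $\{0,\dots,N\}$ at which $I_l$ is largest. We have
\[
\Gamma_k-\Gamma_{k-1}=\delta_k+s'_ka_kb_k,
\]
where $s'_k\coloneqq s(u^0(M_k),u^{k-1}(M_k))\in[0,1]$ is nonincreasing in $k$ by~\eqref{eq:chain}. So $\sum_{j\le k}s'_ja_jb_j$ is a convex combination of $I_0,\dots,I_k$. It follows that
\begin{equation}\label{eq:Gam}
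\max_k\Gamma_k\le\sum_{j=1}^N\delta_j+I_l .
\end{equation}

Put $Y_k\coloneqq I_k+\rho_kB_k$. From~\eqref{eq:mart} and the identity $\rho_{k-1}=w_k(n-k)/(n-k+1)$,
\[
Y_k-Y_{k-1}=w_k\xi_k+\rho_k(B_k-b_k)\ge w_k\xi_k .
\]
If $l\ge1$, then $a_lb_l>0$ by the choice of $l$, so $B_l\ge b_l>0$. If $l=0$, then $B_l=0$. In both cases $Y_l\ge I_l$. Since $\rho_N=0$,
\[
I_N=Y_N\ge Y_l+Z_N-Z_l\ge I_l-2Z^*.
\]
Together with~\eqref{eq:Gam} and Lemma~\ref{lem:path}, this proves (i).

(ii) We have $w_k=\sum_{l\ge k}a_l(n-l)/(n-k)\le D$. By Cauchy--Schwarz, $w_k^2\le D\sum_{l\ge k}a_l(n-l)^2/(n-k)^2$. Exchanging the sums and writing $j=n-k\ge n-l$ gives
\begin{equation}\label{eq:var}
\sum_{k=1}^N\frac{w_k^2}{n-k+1}\le D\sum_{l=1}^Na_l\sum_{j\ge n-l}\frac{n-l}{j(j+1)}\le D^2 .
\end{equation}

Restrict $u^{k-1}-u^0$ to the complement of $M_{k-1}$ and subtract its mean. The resulting vector has norm at most $\|u^{k-1}-u^0\|$. Given $\F_{k-1}$, $\xi_k$ is a uniformly chosen entry of it. Let $X_k\coloneqq w_k\xi_k/(Dr)$ if $\|u^{k-1}-u^0\|\le r$, and $X_k\coloneqq0$ otherwise. These are martingale differences with $|X_k|\le1$ and
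\[
\E[X_k^2\mid\F_{k-1}]\le\frac{w_k^2}{D^2(n-k+1)} .
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, inequality~\eqref{eq:var} gives $\E\exp(\pm\sum_kX_k)\le e$. Doob's maximal inequality yields
\[
\Prob\Big[\max_k\Big|\sum_{j\le k}X_j\Big|\ge t\Big]\le2e^{1-t}.
\]
On the event $R\le r$, these partial sums equal $Z_k/(Dr)$.\done

\textit{Proof of Theorem~\ref{thm:tail}:}
(a) The function $\Phi_k(u)+\kappa\|u\|^2$ is concave and $u^k$ maximizes $\Phi_k$, so $\Gamma_k\ge\kappa\|u^k-u^0\|^2$. Taking $k=N$ gives the first assertion. We also get $\max_k\Gamma_k\ge\Gamma/2+\kappa R^2/2$. By Lemma~\ref{lem:noise}(i), the event in (a) implies
\[
Z^*>\frac{\kappa R^2}{4}+\frac{t^2D^2}{2\kappa}.
\]
Put $r_j\coloneqq2tjD/\kappa$. If $r_{j-1}\le R\le r_j$ for an integer $j\ge1$, it follows that
\[
\frac{Z^*}{Dr_j}>t\,\frac{(j-1)^2+1/2}{2j}\ge\frac{t(j+1)}8 .
\]
The last inequality is equivalent to $(j-1)(j-2)\ge0$. By Lemma~\ref{lem:noise}(ii), the event in (a) has probability at most
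\[
\sum_{j\ge1}2e^{1-t(j+1)/8}=\frac{2e\cdot e^{-t/4}}{1-e^{-t/8}} .
\]
If $e^{-t/8}\le1/3$, this is at most $9e^{-t/4}$. Otherwise $9e^{-t/4}>1$, and there is nothing to prove.

(b) Suppose that $u_i>\varepsilon$. Moving mass from $i$ to a strategy with the largest partial derivative raises $U$ at a rate greater than $D$. It changes $\Phi_k-U$ at a rate of at most $\sum_ja_j\le D$. So $u$ does not maximize $\Phi_k$, and all entries of $u^0,\dots,u^N$ are at most $\varepsilon$. Therefore
\[
\|u^k-u^0\|^2\le\|u^k\|^2+\|u^0\|^2\le2\varepsilon .
\]
Apply Lemma~\ref{lem:noise} with $r=\sqrt{2\varepsilon}$, and use $2\sqrt2<3$ and $2e<6$.\done

\textit{Proof of Corollary~\ref{cor:large}:}
Given the sorted externalities, their assignment is uniform. Theorem~\ref{thm:tail} with $t=n^{1/4}$ shows that $\Delta\ge\Gamma/2-o(1)$ with probability tending to one. It remains to bound $\Gamma$ from below.

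Choose $y_0$ with $\Prob[c_1>y_0]=p_1/3$. Let $M\coloneqq\{i:c_i>y_0\}$ and $\mu\coloneqq\E(c_1-y_0)_+>0$. Since $\|u^0\|\to0$, Chebyshev's inequality gives, in probability,
\[
u^0(M)\to p_1/3,\qquad\sum_iu_i^0(c_i-y_0)_+\to\mu .
\]
For $0<r\le1$, define a utilization level $v$ by
\[
v_i\coloneqq u_i^0\big(1+r(1_{\{i\in M\}}-u^0(M))\big).
\]
Then $\|v-u^0\|^2\le r^2K/n$. The vector $v-u^0$ sums to zero and vanishes off the support of $u^0$, and $\nabla U(u^0)$ is constant on that support. The convexity hypothesis therefore gives $U(v)\ge U(u^0)-\beta Kr^2$.

With $E_y\coloneqq\{i:c_i>y\}$, the change in $\Phi_N-U$ from $u^0$ to $v$ is
\[
\int_{\mathbb{R}}\big[\Theta(v(E_y))-\Theta(u^0(E_y))\big]\,dy .
\]
For $y<y_0$ the integrand is nonnegative, because $v\le u^0$ outside $M$. With probability tending to one, $v(M)\le2u^0(M)\le p_1$. On that event, for $y\ge y_0$, both arguments lie in $[0,p_1]$, where $\Theta$ has slope $\theta_1$. The integrand is then $\theta_1r(1-u^0(M))\,u^0(E_y)$. Hence, with probability tending to one,
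\begin{align*}
\Gamma&\ge\theta_1r\big(1-u^0(M)\big)\sum_iu^0_i(c_i-y_0)_+-\beta Kr^2\\
&\ge\theta_1r\mu/2-\beta Kr^2 .
\end{align*}
Fix $r$ so that the last expression is positive, and let $\eta$ be one quarter of it.\done

\subsection*{Proof of Proposition~\ref{prop:case}}

By Cauchy--Schwarz, \eqref{eq:example} is negative definite in $u_1,\dots,u_{n-1}$. So $U$ is strictly concave on the simplex, and $u^0$ puts all mass on strategy $n$. Here
\[
\Phi_N(u)=U(u)+\min\{p,u_{\pi(1)}\}+h\min\{p,1-u_{\pi(n)}\}.
\]
If $\pi(1)=n$, then $u^0$ maximizes all three terms, and $\Delta=0$.

Now let $\pi(1)=i<n$. For fixed $u_i=y$, the unconstrained maximum of~\eqref{eq:example} over the other alternatives is $-ny^2/2$, attained when they all equal $y/2$. Since $p\le1/n$, the function $\min\{p,y\}-ny^2/2$ is largest at $y=p$, where it equals $\omega$. The corresponding state has $u_n=1-np/2>0$, so it is feasible. It also maximizes the third term, because $1-u_{\pi(n)}\ge u_i=p$. It is therefore $u^\pi$, and
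\[
\Delta(\pi)=\omega-h\big(u^\pi_{\pi(n)}-u^0_{\pi(n)}\big).
\]
The difference in parentheses is $-np/2$ if $\pi(n)=n$, and $p/2$ otherwise. The three cases of the proposition have probabilities $1/n$, $1/n$ and $1-2/n$, which gives the mean.\done

\end{document}
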